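# Simplifying the Soundness Proof for Coupling Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupling strategies, introduced by Albarghouthi and Hsu, are certificates of $\varepsilon$-differential privacy for programs with discrete sampling. Their soundness theorem says that a program is private if it has a synchronizing, winning family of strategies. We give a short, self-contained proof of this theorem under its original hypotheses. (*i*) We represent an accumulated privacy cost $c$ as a factor $e^c$ on the mass of the first execution. Soundness then reduces to one induction containing one calculation. (*ii*) The theorem follows by a check on point masses, without constructing a coupling of output distributions. (*iii*) A second check on point masses recovers the accompanying result that synchronizing strategies yield such couplings. (*iv*) Soundness of the Horn-clause encoding follows as a corollary.

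## 1 Introduction

Differential privacy [DMNS06] limits the factor by which one person's data can change the probability of an output. A common way to prove it is to run a program on two adjacent inputs, pair up the random samples of the two runs, and pay a cost whenever paired samples have different probabilities.

Albarghouthi and Hsu [AH18] automated this style of argument. A *coupling strategy* chooses a pairing at each sampling statement, and the cost may depend on the values drawn. Their main theorem concludes $\varepsilon$-differential privacy if, for each output $j$, some strategy keeps the two runs on the same path, spends at most $\varepsilon$, and makes the second run return $j$ whenever the first does. This paper gives a simpler proof of that theorem.

### 1.1 State of the Art in Soundness Proofs

**Approximate Couplings.** When each sampling statement has one fixed cost, soundness follows from the composition rule for approximate couplings [BO13, BGGHS16, BEHSS17]. Sample-dependent costs need more, because the sum of the worst costs of the individual statements can far exceed the worst cost of a run.

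The proof in [AH18], the only one we know for the full statement, builds a coupling for every prefix of a trace. To remove the last statement, it converts a cost bound on final state pairs into a cost bound on earlier pairs. Each of the three kinds of statement has its own conversion, its own pair of witness distributions, and its own distance estimate. The sampling case uses an infimum and a supremum of costs. One further lemma handles marginals and supports, and another derives privacy from the final coupling.

**Randomness Alignment.** Alignment proofs [ZK17, DWZK19] also allow sample-dependent costs. They pair samples through injective maps, so their soundness results do not cover the arbitrary relations that a coupling strategy may use.

### 1.2 Our Approach: Privacy Cost as Mass

A coupled execution passes through triples $(s_1,s_2,c)$, consisting of two states and the cost paid so far. If $\sigma$ is the code still to be run, we associate with this triple the two measures

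$$e^c\,[\![\sigma]\!](s_1)\qquad\text{and}\qquad[\![\sigma]\!](s_2).$$

The definition of a coupling shows that this pair is a nonnegative linear combination of the pairs associated with the successor triples, up to spare mass on the right. Hence any relation preserved by such combinations propagates from the end of a trace to its beginning. At the end of the trace, both measures are point masses. No cost bounds for intermediate states are needed.

### 1.3 Outline and Contributions

We begin with an example (§2) and the definitions (§3). The rest of the paper contains the following.

- A transfer lemma that carries out the propagation just described (Lemma 4.5).
- Two independent consequences: synchronizing strategies yield couplings (Lemma 4.6), and winning synchronizing strategies yield privacy (Theorem 4.7).
- The resulting soundness of the Horn modulo couplings constraints (Theorem 5.1).

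The statements of Lemma 4.6 and Theorems 4.7 and 5.1 belong to [AH18]. Our contribution is the route through Lemma 4.5. The proofs use no external results; §6 credits the ideas they draw on.

## 2 Motivation and Illustration

Let $\mathsf{Lap}_\varepsilon(z)$ be the distribution on $\mathbb Z$ whose mass at $a$ is proportional to $e^{-\varepsilon|a-z|}$. Consider the main loop of the Sparse Vector mechanism with its threshold frozen at $0$:

```
for i = 1, ..., n:
    x ~ Lap_ε(q[i])
    if x ≥ 0: return i
return ⊥
```

We show a single privacy inequality: each output $j$ is at most $e^\varepsilon$ times as likely on $q_1=(1,\dots,1)$ as on $q_2=(0,\dots,0)$.

The two runs sample from $\mu_1=\mathsf{Lap}_\varepsilon(1)$ and $\mu_2=\mathsf{Lap}_\varepsilon(0)$. Pair a sample $a<0$ with $g(a)=a-1$ at cost $c_a=0$, and a sample $a\ge0$ with $g(a)=a$ at cost $c_a=\varepsilon$. Then $g$ is injective and

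$$w_a:=e^{-c_a}\mu_1(a)\le\mu_2(g(a)).$$

Charging the worst cost in every iteration would give only $n\varepsilon$. Instead, let $p_k(a)$ be the probability that run $k$ returns $j$ given that its first sample is $a$. We have

$$e^{c_a}\,p_1(a)\le e^\varepsilon\,p_2(g(a)).$$

For $a\ge0$, this holds because both runs stop with the same output. For $a<0$, it is our goal for a loop with one iteration fewer, and the goal is trivial when no iterations remain. Multiplying by $w_a$ and summing gives

$$\sum_a\mu_1(a)\,p_1(a)\le e^\varepsilon\sum_a w_a\,p_2(g(a))\le e^\varepsilon\sum_b\mu_2(b)\,p_2(b),$$

as required. The factor $e^{-c_a}$ in the weight cancels the cost term by term. The general proof uses the same cancellation.

## 3 Differential Privacy and Variable Approximate Couplings

We use the setting of [AH18], except that intermediate measures need not be normalized.

### 3.1 Program Model

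**Measures.** A *measure* on a set $B$ is a function $\nu:B\to[0,\infty]$. We write $\nu(A)=\sum_{b\in A}\nu(b)$ and compare measures pointwise. A *sub-distribution* has $\nu(B)\le1$, and a *distribution* has $\nu(B)=1$. The unit mass at $b$ is $\delta_b$. The marginals of a measure $\mu$ on $B_1\times B_2$ are $\pi_1\mu$ and $\pi_2\mu$. We set $0\cdot\infty=0$. All sums have nonnegative terms, so they may be rearranged freely.

**Programs.** A *state* $s\in S$ assigns values to the program variables. Among them are an output variable $v_r$ and a real input variable $\varepsilon$, which is never modified.

A program $P$ is a directed graph with an entry location $\ell_{en}$ and a return location $\ell_{ret}$. Each edge carries a statement of one of three forms:

$$v\gets \mathit{expr},\qquad \mathsf{assume}(b),\qquad v\sim d.$$

In state $s$, the expression has value $s(\mathit{expr})$, the guard has truth value $s(b)$, and $s(d)$ is a distribution on $\mathbb Z$. Statements on different edges are regarded as distinct. A *trace* is the sequence of statements along a finite path, and $\Sigma(P)$ is the set of traces from $\ell_{en}$ to $\ell_{ret}$.

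**Program Semantics.** The empty trace maps $s$ to $\delta_s$. For a statement followed by a trace $\rho$,

$$
\begin{aligned}
[\![v\gets \mathit{expr};\rho]\!](s)&=[\![\rho]\!](s[v\mapsto s(\mathit{expr})]),\\
[\![\mathsf{assume}(b);\rho]\!](s)&=[\![\rho]\!](s)\text{ if }s(b)\text{ holds, and }0\text{ otherwise},\\
[\![v\sim d;\rho]\!](s)&=\sum_{a\in\mathbb Z}s(d)(a)\,[\![\rho]\!](s[v\mapsto a]).
\end{aligned}
$$

Finally, $[\![P]\!](s)=\sum_{\sigma\in\Sigma(P)}[\![\sigma]\!](s)$. For the terminating, structured programs of [AH18], this is a distribution.

### 3.2 Differential Privacy

Fix an *adjacency relation* $\Delta\subseteq S\times S$ whose pairs satisfy $s_1(\varepsilon)=s_2(\varepsilon)>0$. For an output value $j$, let $A_j=\{s\mid s(v_r)=j\}$.

**Definition 3.1 (Differential privacy).** $P$ is *$\varepsilon$-differentially private* if, for all $(s_1,s_2)\in\Delta$ and all $j$,

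$$[\![P]\!](s_1)(A_j)\le e^{s_1(\varepsilon)}\,[\![P]\!](s_2)(A_j).$$

### 3.3 Variable Approximate Couplings

**Definition 3.2 (Couplings).** Let $\mu_1,\mu_2$ be measures on $B_1,B_2$. Let $\Lambda\subseteq B_1\times B_2\times\mathbb R_{\ge0}$, and let $\operatorname{dom}\Lambda$ be its projection to $B_1\times B_2$. We call $\Lambda$ a *(variable approximate) coupling*, written $\mu_1\leftrightsquigarrow^{\Lambda}\mu_2$, if there are *witness* measures $\mu_L,\mu_R$ on $B_1\times B_2$ satisfying the following conditions.

- **Marginals:** $\pi_1\mu_L=\mu_1$ and $\pi_2\mu_R\le\mu_2$.
- **Support:** $\mu_L$ and $\mu_R$ vanish outside $\operatorname{dom}\Lambda$.
- **Distance:** $\mu_L(b_1,b_2)\le e^c\mu_R(b_1,b_2)$ for every $(b_1,b_2,c)\in\Lambda$.

If $\mu_1$ and $\mu_2$ are sub-distributions, the marginal conditions force the witnesses to be sub-distributions too. In that case this is exactly the definition of [AH18].

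## 4 Coupling Strategies

### 4.1 Formalizing Coupling Strategies

The three definitions in this subsection are from [AH18].

**Definition 4.1 (Strategies).** A *coupling strategy* $\tau$ assigns to each sampling statement $st=(v\sim d)$ and each pair of states $(s_1,s_2)$ a coupling $\tau(st,s_1,s_2)$ of $s_1(d)$ and $s_2(d)$.

**Definition 4.2 (Coupled postcondition).** The *successors* of a triple $(s_1,s_2,c)$ under a statement $st$ are as follows.

- For $v\gets\mathit{expr}$: the triple $(s_1[v\mapsto s_1(\mathit{expr})],\,s_2[v\mapsto s_2(\mathit{expr})],\,c)$.
- For $\mathsf{assume}(b)$: the triple itself if $s_1(b)$ and $s_2(b)$ both hold, and none otherwise.
- For $v\sim d$: all triples $(s_1[v\mapsto a_1],\,s_2[v\mapsto a_2],\,c+c')$ with $(a_1,a_2,c')\in\tau(st,s_1,s_2)$.

For a set $Q$ of triples, $\mathit{post}_\tau(Q,st)$ is the set of all their successors. The empty trace leaves $Q$ unchanged, and $\mathit{post}_\tau(Q,st;\rho)=\mathit{post}_\tau(\mathit{post}_\tau(Q,st),\rho)$.

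**Definition 4.3 (Synchronization).** $\tau$ is *synchronizing for $\sigma$ from $Q$* if $t_1(b)=t_2(b)$ whenever $\sigma';\mathsf{assume}(b)$ is a prefix of $\sigma$ and $(t_1,t_2,c)\in\mathit{post}_\tau(Q,\sigma')$.

Since $\mathit{post}_\tau$ acts on each triple separately, it is monotone in $Q$. For the same reason, synchronizing from $Q$ is equivalent to synchronizing from each of its elements.

### 4.2 Transferring Comparisons Through a Trace

**Definition 4.4 (Comparisons).** A relation $\preceq$ between measures on $S$ is a *comparison* if, for every countable family of pairs $\nu_i\preceq\nu_i'$ and all real weights $w_i\ge0$,

$$\sum_i w_i\nu_i\;\preceq\;\nu'\qquad\text{whenever}\qquad\sum_i w_i\nu_i'\le\nu'.$$

The empty family gives $0\preceq\nu'$ for every $\nu'$. A comparison need not be reflexive or transitive. The example to keep in mind is $\nu(A)\le K\nu'(A)$, for a fixed event $A$ and a constant $K>0$.

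**Lemma 4.5 (Transfer).** *Let $\preceq$ be a comparison, and let $\tau$ be synchronizing for $\sigma$ from $Q$. If*

$$e^{c}\,\delta_{t_1}\preceq\delta_{t_2}\quad\text{for all }(t_1,t_2,c)\in\mathit{post}_\tau(Q,\sigma),$$

*then*

$$e^c\,[\![\sigma]\!](s_1)\preceq[\![\sigma]\!](s_2)\quad\text{for all }(s_1,s_2,c)\in Q.$$

*Proof.* We induct on the length of $\sigma$, for all $Q$ at once. For the empty trace, the conclusion is the hypothesis.

Let $\sigma=st;\rho$ and fix $(s_1,s_2,c)\in Q$. The trace $\rho$ and the set $\mathit{post}_\tau(Q,st)$ inherit both hypotheses. By induction,

$$e^{c'}[\![\rho]\!](t_1)\preceq[\![\rho]\!](t_2)\quad\text{for every successor }(t_1,t_2,c')\text{ of }(s_1,s_2,c).\tag{1}$$

If $st$ is an assignment, or an $\mathsf{assume}$ that both states pass, the goal is (1) for the unique successor. For any other $\mathsf{assume}$, synchronization makes both states fail, and the goal is $0\preceq0$.

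Now let $st=(v\sim d)$, and let $\mu_L,\mu_R$ witness $\Lambda=\tau(st,s_1,s_2)$. For each $a=(a_1,a_2)\in\operatorname{dom}\Lambda$, choose $c_a$ with $(a_1,a_2,c_a)\in\Lambda$ and put

$$w_a=e^{-c_a}\mu_L(a).$$

The distance condition says that $w_a\le\mu_R(a)$. Apply (1) to the successors $(s_1[v\mapsto a_1],\,s_2[v\mapsto a_2],\,c+c_a)$ and combine these instances with the weights $w_a$. By the support and marginal conditions, the left sides sum to

$$\sum_a w_a\,e^{c+c_a}[\![\rho]\!](s_1[v\mapsto a_1])=e^c\sum_a\mu_L(a)\,[\![\rho]\!](s_1[v\mapsto a_1])=e^c\,[\![\sigma]\!](s_1),$$

and the right sides sum to

$$\sum_a w_a\,[\![\rho]\!](s_2[v\mapsto a_2])\le\sum_a\mu_R(a)\,[\![\rho]\!](s_2[v\mapsto a_2])\le[\![\sigma]\!](s_2).$$

Definition 4.4 now gives the goal. ∎

### 4.3 Proving Differential Privacy via Coupling Strategies

The two results of [AH18, §4.2] are instances of Lemma 4.5 for two different comparisons. Neither proof uses the other result.

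**Lemma 4.6 (From strategies to couplings).** *Let $\tau$ be synchronizing for $\sigma$ from $Q=\{(s_1,s_2,0)\}$, and put $\Psi=\mathit{post}_\tau(Q,\sigma)$. Let $f:S\times S\to\mathbb R$ satisfy $c\le f(t_1,t_2)$ for all $(t_1,t_2,c)\in\Psi$. Then*

$$[\![\sigma]\!](s_1)\leftrightsquigarrow^{\Psi_f}[\![\sigma]\!](s_2),\qquad\text{where }\Psi_f=\{(t_1,t_2,f(t_1,t_2))\mid(t_1,t_2)\in\operatorname{dom}\Psi\}.$$

*Proof.* The relation $\leftrightsquigarrow^{\Psi_f}$ is a comparison. Indeed, the three conditions of Definition 3.2 are preserved when we take the same weighted sum of the measures and of their witnesses, and when we enlarge the second measure.

For $(t_1,t_2,c)\in\Psi$, the measures $\mu_L=e^c\delta_{(t_1,t_2)}$ and $\mu_R=\delta_{(t_1,t_2)}$ witness $e^c\delta_{t_1}\leftrightsquigarrow^{\Psi_f}\delta_{t_2}$, because $c\le f(t_1,t_2)$. Apply Lemma 4.5. ∎

**Theorem 4.7 (Winning coupling strategies).** *Suppose that for each output value $j$ there is a coupling strategy $\tau_j$ such that, for every $\sigma\in\Sigma(P)$:*

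1. *$\tau_j$ is synchronizing for $\sigma$ from $\Delta\times\{0\}$; and*
2. *every $(t_1,t_2,c)\in\mathit{post}_{\tau_j}(\Delta\times\{0\},\sigma)$ satisfies both $c\le t_1(\varepsilon)$ and $\big(t_1(v_r)=j\Rightarrow t_2(v_r)=j\big)$.*

*Then $P$ is $\varepsilon$-differentially private.*

*Proof.* Fix $j$ and $(s_1,s_2)\in\Delta$, and use the comparison

$$\nu\preceq\nu'\iff\nu(A_j)\le e^{s_1(\varepsilon)}\,\nu'(A_j).$$

Let $\sigma\in\Sigma(P)$ and $(t_1,t_2,c)\in\mathit{post}_{\tau_j}(\{(s_1,s_2,0)\},\sigma)$. We check that $e^c\delta_{t_1}\preceq\delta_{t_2}$. If $t_1\notin A_j$, the left side of the inequality is $0$. If $t_1\in A_j$, then $t_2\in A_j$ and the inequality reads $e^c\le e^{s_1(\varepsilon)}$. This holds because $c\le t_1(\varepsilon)=s_1(\varepsilon)$.

Lemma 4.5 gives $[\![\sigma]\!](s_1)(A_j)\le e^{s_1(\varepsilon)}[\![\sigma]\!](s_2)(A_j)$. Sum over $\sigma\in\Sigma(P)$. ∎

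**Unused Hypotheses.** The proof does not use termination, and it uses the cost bound only when $t_1(v_r)=j$. Synchronization can also be weakened to $t_1(b)\Rightarrow t_2(b)$. If the first state fails a guard, the goal in Lemma 4.5 has the form $0\preceq\nu'$, which always holds.

## 5 Horn Clauses Modulo Couplings

The verifier of [AH18] finds strategies by solving constraints. For completeness we derive their soundness from Theorem 4.7. This step is the usual invariant argument, as in [AH18].

**Constraint Generation.** There is an unknown relation $\mathit{inv}_\ell$ for each location and an unknown relation $\mathit{strat}_{st}$ for each sampling statement. The constraints mention two copies of the program variables, which share the variable $\varepsilon$. We write a valuation of these copies as a pair of states $s_1,s_2$ with $s_1(\varepsilon)=s_2(\varepsilon)$. All variables are universally quantified.

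Two clauses concern the entry and return locations:

$$
\begin{aligned}
&\text{(init)}&&(s_1,s_2)\in\Delta\longrightarrow\mathit{inv}_{\ell_{en}}(s_1,s_2,j,0)\\
&\text{(dpriv)}&&\mathit{inv}_{\ell_{ret}}(s_1,s_2,j,c)\longrightarrow c\le s_1(\varepsilon)\wedge\big(s_1(v_r)=j\Rightarrow s_2(v_r)=j\big).
\end{aligned}
$$

An edge from $\ell$ to $\ell'$ contributes those of the following constraints that match the form of its statement $st$. Here $H$ abbreviates $\mathit{inv}_\ell(s_1,s_2,j,c)$.

$$
\begin{aligned}
&\text{(assign)}&&H\longrightarrow\mathit{inv}_{\ell'}(s_1[v\mapsto s_1(\mathit{expr})],s_2[v\mapsto s_2(\mathit{expr})],j,c)\\
&\text{(assume)}&&H\wedge s_1(b)\wedge s_2(b)\longrightarrow\mathit{inv}_{\ell'}(s_1,s_2,j,c)\\
&\text{(assume-s)}&&H\longrightarrow s_1(b)=s_2(b)\\
&\text{(strat)}&&H\wedge\mathit{strat}_{st}(s_1,s_2,j,a_1,a_2,c')\longrightarrow\mathit{inv}_{\ell'}(s_1[v\mapsto a_1],s_2[v\mapsto a_2],j,c+c')\\
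&\text{(couple)}&&s_1(d)\leftrightsquigarrow^{\mathit{strat}_{st}(s_1,s_2,j,-,-,-)}s_2(d).
\end{aligned}
$$

**Theorem 5.1 (Soundness of constraints).** *If the constraints generated from $P$ and $\Delta$ are satisfiable, then $P$ is $\varepsilon$-differentially private.*

*Proof.* Fix a solution and an output $j$. Define

$$\tau_j(st,s_1,s_2)=\mathit{strat}_{st}(s_1,s_2,j,-,-,-),\qquad I_\ell=\{(s_1,s_2,c)\mid\mathit{inv}_\ell(s_1,s_2,j,c)\}.$$

Pairs with $s_1(\varepsilon)\ne s_2(\varepsilon)$ are never reached. On them we let $\tau_j$ be $\mathbb Z\times\mathbb Z\times\{0\}$, with the product distribution as both witnesses. By (couple), $\tau_j$ is a coupling strategy.

Clause (init) says that $\Delta\times\{0\}\subseteq I_{\ell_{en}}$. Clauses (assign), (assume) and (strat) say that $\mathit{post}_{\tau_j}(I_\ell,st)\subseteq I_{\ell'}$ along each edge. By monotonicity and induction on the trace,

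$$\mathit{post}_{\tau_j}(\Delta\times\{0\},\sigma)\subseteq I_\ell$$

for every trace $\sigma$ from $\ell_{en}$ to $\ell$. Hence (assume-s) gives the first hypothesis of Theorem 4.7, and (dpriv) gives the second. ∎

The later parts of [AH18] concern how to find solutions, using particular coupling families and program synthesis. We do not revisit them.

## 6 Related Work

**Coupling Strategies.** The closest work is [AH18], from which we take the framework, the statements, and the final summation over traces. Two-witness couplings go back to Barthe and Olmedo [BO13], and coupling proofs that treat one output at a time to Barthe et al. [BGGHS16].

Removing intermediate cost bounds also avoids a small gap in the original induction. Its $\mathsf{assume}$ case assigns the bound $0$ to state pairs that fail the guard, although these pairs may already have paid a positive cost. There may even be no finite bound. Consider the trace

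$$x\sim\mathsf{Lap}_\varepsilon(0);\quad x\gets\max(x,-1);\quad\mathsf{assume}(x\ge0)$$

with the valid coupling $\{(a,a,\max(0,-a))\mid a\in\mathbb Z\}$. All final costs are $0$. Just before the guard, however, the pair with $x=-1$ on both sides carries every cost $1,2,3,\dots$. Lemma 4.6 shows that the statement in [AH18] is unaffected.

**Liftings and Expectations.** Two ideas behind Lemma 4.5 are well established.

The first comes from probabilistic process theory. There, the lifting of a relation can be defined as the least relation that contains the related point masses and is closed under mixtures [DGHM09]. Definition 4.4 adapts this idea to unnormalized measures, so that a point mass can carry a cost.

The second is backward reasoning about probabilistic programs through expectations [Koz85, MM05]. For privacy, Sato [Sat16] defines witness-free liftings, graded by constant costs, that test distributions against related pairs of functions. Our proof of Theorem 4.7 is in that spirit. Later expectation-based relational logics include eRHL [ABDG25] and Approxis [HLA+25], where an additive error may depend on the sample. A related separation logic treats the privacy budget as a resource [HAG+26]. We claim no novelty for these general methods.

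**Adaptive Privacy Budgets.** Tschantz, Kaynar and Datta [TKD11] prove privacy of automata using relations indexed by the remaining budget, with transitions matched by bijections. The soundness results for randomness alignment [ZK17, DWZK19] likewise bound the total cost along each execution. Lemma 4.5 does this accounting for couplings that may split and merge mass.

## 7 Conclusions and Future Work

Once a cost $c$ is read as a mass factor $e^c$, a coupled sampling step is a nonnegative linear combination. For synchronizing strategies over discrete distributions, both pure differential privacy and the existence of output couplings then reduce to checks on point masses.

We have not treated $(\varepsilon,\delta)$-privacy. Its defining inequality is not preserved by arbitrary scaling, so it is not a comparison in the sense of Definition 4.4. Carrying the additive error as a third coordinate is a natural way to try to extend the argument.

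## References

- **[ABDG25]** M. Avanzini, G. Barthe, D. Davoli, B. Grégoire. A quantitative probabilistic relational Hoare logic. POPL 2025.
- **[AH18]** A. Albarghouthi, J. Hsu. Synthesizing coupling proofs of differential privacy. *Proc. ACM Program. Lang.* 2 (POPL), Article 58, 2018. Extended version: arXiv:1709.05361.
- **[BEHSS17]** G. Barthe, T. Espitau, J. Hsu, T. Sato, P.-Y. Strub. ⋆-Liftings for differential privacy. ICALP 2017. arXiv:1705.00133.
- **[BGGHS16]** G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu, P.-Y. Strub. Proving differential privacy via probabilistic couplings. LICS 2016. arXiv:1601.05047.
- **[BO13]** G. Barthe, F. Olmedo. Beyond differential privacy: composition theorems and relational logic for f-divergences between probabilistic programs. ICALP 2013.
- **[DGHM09]** Y. Deng, R. van Glabbeek, M. Hennessy, C. Morgan. Testing finitary probabilistic processes. CONCUR 2009.
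- **[DMNS06]** C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- **[DWZK19]** Z. Ding, Y. Wang, D. Zhang, D. Kifer. Free gap information from the differentially private Sparse Vector and Noisy Max mechanisms. arXiv:1904.12773, 2019.
- **[HAG+26]** P. G. Haselwarter et al. Modular verification of differential privacy in probabilistic higher-order separation logic. 2026. (Cited from memory.)
- **[HLA+25]** P. G. Haselwarter, K. H. Li, A. Aguirre, S. O. Gregersen, J. Tassarotti, L. Birkedal. Approximate relational reasoning for higher-order probabilistic programs. POPL 2025.
- **[Koz85]** D. Kozen. A probabilistic PDL. *J. Comput. Syst. Sci.* 30(2), 1985.
- **[MM05]** A. McIver, C. Morgan. *Abstraction, Refinement and Proof for Probabilistic Systems.* Springer, 2005.
- **[Sat16]** T. Sato. Approximate relational Hoare logic for continuous random samplings. MFPS 2016. arXiv:1603.01445.
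- **[TKD11]** M. C. Tschantz, D. Kaynar, A. Datta. Formal verification of differential privacy for interactive systems. arXiv:1101.2819, 2011.
- **[ZK17]** D. Zhang, D. Kifer. LightDP: towards automating differential privacy proofs. POPL 2017.
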